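# A Tight (log N)/N Bound for Slowly Evaporating S-ACO on Trees with Bounded Costs and Fixed Sample Size N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutjahr's algorithm S-ACO minimizes an expected cost by testing each new solution against a stored one, and its convergence proof lets the sample size of the test grow without bound. This paper asks what is lost when the sample size is fixed at $N$. We consider one ant on a tree-shaped construction graph, with constant attractiveness and with slowly decreasing evaporation in place of lower pheromone bounds. The distribution of the ant is shown to converge with probability one to an equilibrium of the zero-sum game defined by the test. Under normal noise, the limit is optimal already for $N=1$. For costs in $[0,1]$, it misses the optimal expected cost by $O((\log N)/N)$, whatever the number of solutions. An example on which the algorithm concentrates on the worst few solutions shows that this order is exact. With the constant evaporation and logarithmic pheromone bound of the original algorithm, the loss can be $\Omega(1/\sqrt N)$ even for two solutions.

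**Keywords.** Ant colony optimization, intransitive dice, lower bounds, maximal lotteries, sample size, stochastic optimization.

## 1 Introduction

When the cost of a decision can only be simulated, a search heuristic has to base its comparisons on sample averages. A simple implementation spends the same number $N$ of simulation runs on every comparison. Some comparisons then go wrong however long the search continues, and the user would like to know how much solution quality this costs.

The ant colony algorithm S-ACO of Gutjahr [8] avoids the question by increasing the sample size. In each round, a walk constructed by an ant is tested against a stored walk, and the winner is stored and reinforced with pheromone. For normal noise, a linearly growing sample size and a logarithmically decreasing lower pheromone bound, [8] proves that the pheromone and the ants concentrate on the unique optimum. That paper also makes two informal observations: the pheromone memory should give some protection against noise, and the normality assumption should be harmless in view of the central limit theorem.

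Our aim is to find out how far the growth condition can be dispensed with. We work with one ant and constant attractiveness on a tree-shaped construction graph, an encoding that is available for every finite problem. By the *loss* we mean the amount by which the expected cost of the ant's walk exceeds the optimum in the long run. The results are as follows.

- If the pheromone bound is replaced by a suitably decreasing evaporation factor, such as $1/(n+1)$ in round $n$, then the pheromone converges for every $N$ and every noise distribution (Theorem 1). Under normal noise, the loss is zero even for $N=1$.
- For the same algorithm and costs in $[0,1]$, the worst-case loss has the exact order $(\log N)/N$ (Theorems 2 and 3). This is the main result.
- With the original pheromone update, the worst-case loss is at least of order $1/\sqrt N$ (Theorem 4).

So a long memory does protect against noise, and it leads to an accuracy far better than the standard error of a single test. Normality, on the other hand, matters once $N$ is fixed. The example behind the lower bound is a chain of skewed cost distributions in which each solution tends to beat its predecessor, although it is worse by an amount of order $1/N$. The pheromone follows this chain to its far end.

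Several lines of earlier work are related. For random search with fresh samples, Homem-de-Mello [10] obtains convergence with sublinear, but still unbounded, sample sizes. Andradóttir [1] uses bounded samples and, under conditions on the comparison probabilities, recovers the optimum from visit counts. Brandt et al. [3] analyze a memoryless incumbent rule and an iteration-best ant system with fixed noisy comparisons, assuming that one solution beats every other with probability above $1/2$. For sample averages, no such solution need exist. Decreasing evaporation was introduced for deterministic problems in [7]; see Manthey et al. [13] for a recent improvement.

The closest predecessor of Theorem 1 is due to Laslier and Laslier [12]. They show that an urn converges to the equilibrium of a tournament if the winner among three fresh draws is reinforced, whereas with two draws it may cycle. They also define reinforcement according to the stationary law of a winner-stays chain, a rule that their convergence theorem does not cover. S-ACO runs such a chain, but changes the urn after every step. Brandl and Brandt [2] approximate the equilibrium by a finite urn with mutations, and Gölz et al. [6] bound its loss of utility in a Bradley–Terry model. We know of no earlier determination of its loss for comparisons of sample averages.

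## 2 Stochastic Problems and Their Comparison Games

The problem is to minimize $F(x)=\mathbb E f(x,\omega)$ over a finite set $S$. We write $F^*$ for the minimum and $x^*$ for a minimizer.

Let $T_x$ be the sum of $N$ independent copies of $f(x,\omega)$. A *test* between $x$ and $y$ draws $T_x$ and $T_y$ afresh and independently, as in [8]. The smaller sum wins, and ties are broken by a fair coin. Thus $x$ wins with probability

$$Q(x,y)=\frac{1+A(x,y)}2,\qquad A(x,y)=\mathbb E\,\operatorname{sign}(T_y-T_x).$$

The matrix $A$ is skew-symmetric. A probability vector $q$ on $S$ is an *equilibrium* if

$$(Aq)(x)\le 0\quad\text{for all }x\in S. \tag{1}$$

In social choice theory, such a vector is called a maximal lottery [5].

Since $q^{\mathsf T}Aq=0$, an equilibrium satisfies $q(x)(Aq)(x)=0$ for every $x$. Summing over a set $B\subseteq S$ and using skew-symmetry gives the *cut identity*

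$$\sum_{x\in B}\sum_{y\notin B}q(x)q(y)A(x,y)=0. \tag{2}$$

We shall also use a theorem of Tucker [15]: every real skew-symmetric matrix has an equilibrium $q$ with $(Aq)(x)<0$ whenever $q(x)=0$.

## 3 S-ACO with a Fixed Sample Size

Solutions are identified with walks in a construction graph. We take this graph to be a rooted tree whose root-to-leaf walks form $S$ and have a common length $L$. Let $p_0$ be a strictly positive probability vector on $S$.

```
procedure S-ACO with sample size N {
  for each arc e, set τ(e) = p_0({walks through e}) / L;
  for round n = 1, 2, ... {
    let one ant construct a walk x_n, choosing each arc
      with probability proportional to its pheromone;
    if (n = 1) set x̂_1 = x_1;
    else set x̂_n = winner of a test between x_n and x̂_(n-1);
    multiply all pheromone values by 1 - ρ_n;
    add ρ_n / L to each arc of x̂_n;
  }
}
```

**Comments.** Define probability vectors $p_n$ by

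$$p_n(x)=(1-\rho_n)p_{n-1}(x)+\rho_n\mathbf 1\{\hat x_n=x\}. \tag{3}$$

By induction, after round $n$ the value $L\tau(e)$ is the $p_n$-mass of the walks through $e$. The transition probabilities along a walk therefore telescope, and $x_{n+1}$ has conditional distribution $p_n$.

Any construction graph can be unfolded into the tree of its feasible partial walks, with dummy arcs added to equalize the lengths. Heuristic information can be put into $p_0$. Unfolding does change the algorithm, since walks then share pheromone only along common initial segments. Section 6 shows that this matters.

## 4 Convergence

Throughout Sections 4 and 5, the evaporation factors satisfy the following conditions.

(i) $0<\rho_n<1$ and $1/\rho_{n+1}\ge 1/\rho_n+1$ for all $n$.

(ii) $\sum_n\rho_n=\infty$.

Condition (i) says that in $p_n$, a later round never has more weight than an earlier one. It implies $\rho_n\le\min(\rho_1,1/n)$. A similar condition is used for the two-armed bandit algorithm in [11]. Condition (ii) makes the weight of $p_0$ vanish. Both hold for $\rho_n=\alpha/(n+1)$ with $0<\alpha\le1$.

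**Theorem 1.** *Consider the algorithm of Section 3 under (i) and (ii). For every $N\ge1$ and all cost distributions, $p_n$ converges with probability one to a (possibly random) equilibrium of $A$. If every $f(x,\omega)$ is normally distributed, with a variance that may depend on $x$, then the limit is supported on optimal walks.*

In particular, for normal noise and a unique optimum, one scenario per evaluation suffices for the pheromone and the ant to concentrate on $x^*$. These are assertions (5) and (6) of [8].

As in [12], we study the average of $\log p_n(x)$ with respect to an equilibrium. Here this quantity needs a correction term, because the stored walk is carried over from round to round. Put

$$a_n=Ap_n,\qquad \ell_n(x)=\frac{1-a_n(x)}2=\sum_y p_n(y)Q(y,x),$$

$$g(t)=\int_{1/2}^t\frac{du}{\max(u,1/4)},\qquad H_n(x)=\log p_n(x)+g(\ell_n(x)).$$

The function $g$ is concave and bounded on $[0,1]$, so $H_n(x)$ is bounded from above.

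**Lemma 1.** *For each $x\in S$ there are random variables $e_n(x)$ such that $\sum_n e_n(x)$ converges with probability one and*

$$H_n(x)-H_{n-1}(x)\ge\rho_n\big(2a_n(x)+a_n(x)^2\big)+e_n(x).$$

*Proof.* Fix $x$ and omit it from the notation. Let

$$I_n=\mathbf 1\{\hat x_n=x\},\qquad r_n=\rho_n/p_n,\qquad h_n=1/\max(\ell_n,1/4)\le4.$$

By (3), $1/r_n=(1/\rho_n-1)p_{n-1}+I_n$. Hence $1/r_1\ge I_1$, and (i) gives $1/r_n\ge1/r_{n-1}+I_n$ for $n\ge2$. So $r_n$ is nonincreasing, and $r_n\le1/k$ once $x$ has been stored in $k\ge1$ rounds. Consequently,

$$\sum_{n\ge2}I_nr_n^2\le\sum_{n\ge1}I_{n+1}r_n^2\le\Big(\frac{\rho_1}{(1-\rho_1)p_0}\Big)^2+\sum_{k\ge1}\frac1{k^2}. \tag{4}$$

Again by (3),

$$\log p_n-\log p_{n-1}=\log(1-\rho_n)-\log(1-I_nr_n)\ge\log(1-\rho_n)+I_nr_n.$$

By concavity of $g$,

$$g(\ell_n)-g(\ell_{n-1})\ge h_n(\ell_n-\ell_{n-1})=\frac{\rho_nh_n}{1-\rho_n}\big(Q(\hat x_n,x)-\ell_n\big).$$

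Thus, with a constant $C$ depending only on $\rho_1$,

$$H_n-H_{n-1}\ge I_nr_n-\rho_n+\rho_nh_n\big(Q(\hat x_n,x)-\ell_n\big)-C\rho_n^2. \tag{5}$$

Let $\mathcal F_n$ be the history of the first $n$ rounds. Checking the cases $I_n=0$ and $I_n=1$, and using $Q(x,x)=1/2$, we find

$$\mathbb E(I_{n+1}\mid\mathcal F_n)=I_n(1-\ell_n)+p_nQ(x,\hat x_n).$$

Set $\xi_{n+1}=I_{n+1}-\mathbb E(I_{n+1}\mid\mathcal F_n)$ and $c_n=r_nh_n$. Since $h_n\ell_n\le1$,

$$I_nr_n\ge c_nI_n\ell_n=\rho_nh_nQ(x,\hat x_n)+c_n(I_n-I_{n+1}+\xi_{n+1}).$$

Insert this into (5). Because $Q(x,\hat x_n)+Q(\hat x_n,x)=1$, the stored walk drops out of the main term:

$$H_n-H_{n-1}\ge\rho_n\big(h_n(1-\ell_n)-1\big)+e_n,$$

where

$$e_n=c_n\xi_{n+1}+c_n(I_n-I_{n+1})-C\rho_n^2.$$

The expression $h_n(1-\ell_n)-1$ equals $2a_n+a_n^2/\ell_n$ if $\ell_n\ge1/4$, and $2a_n+1$ otherwise. In both cases it is at least $2a_n+a_n^2$.

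It remains to sum the $e_n$. Clearly $\sum\rho_n^2<\infty$. Since $\mathbb E(c_n^2\xi_{n+1}^2)\le16\,\mathbb E(r_n^2I_{n+1})$, estimate (4) shows that the martingale $\sum c_n\xi_{n+1}$ is bounded in $L^2$. It therefore converges with probability one. Finally,

$$\sum_{n=1}^kc_n(I_n-I_{n+1})=c_1I_1-c_kI_{k+1}+\sum_{n=2}^kI_n(c_n-c_{n-1}).$$

Here $c_kI_{k+1}\to0$ by (4). Moreover, $|h_n-h_{n-1}|\le16\rho_n$, so

$$I_n|c_n-c_{n-1}|\le4(r_{n-1}-r_n)+16I_nr_n\rho_n.$$

The first term telescopes, and the second is summable by (4) and the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 1.* Fix a realization on which all series $\sum_ne_n(x)$ converge. For an equilibrium $q$ and a probability vector $p$, let

$$D_q(p)=-2p^{\mathsf T}Aq+\sum_xq(x)\,(Ap)(x)^2\ge0.$$

By Lemma 1, the sequence $\sum_xq(x)\big(H_n(x)-\sum_{k\le n}e_k(x)\big)$ has increments of at least $\rho_nD_q(p_n)$. It is also bounded from above. Hence, for every equilibrium $q$,

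$$\sum_xq(x)H_n(x)\text{ has a finite limit},\qquad\sum_n\rho_nD_q(p_n)<\infty. \tag{6}$$

Now take $q$ as in Tucker's theorem, let $E$ be its support, and write $D_n=D_q(p_n)$. Since $D_q$ is Lipschitz, $|D_n-D_{n-1}|=O(\rho_n)$. So $|D_n^2-D_{n-1}^2|=O(\rho_nD_n+\rho_n^2)$ is summable, and $D_n$ converges. By (6) and (ii), its limit is zero. This means that

$$p_n(x)\to0\quad(x\notin E),\qquad a_n(x)\to0\quad(x\in E).$$

For $x\in E$, it follows that $g(\ell_n(x))\to0$, and (6) gives $\liminf_n p_n(x)>0$.

Let $p$ and $p'$ be accumulation points of $(p_n)$, and put $z=p-p'$. The vector $z$ has sum zero and vanishes outside $E$, while $Az$ vanishes on $E$. Since $Aq<0$ outside $E$, the vector $q+\varepsilon z$ is an equilibrium for small $\varepsilon>0$. Applying (6) to it and to $q$, we see that $\sum_{x\in E}z(x)\log p_n(x)$ converges. Therefore

$$\sum_{x\in E}\big(p(x)-p'(x)\big)\big(\log p(x)-\log p'(x)\big)=0,$$

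which forces $p=p'$. So $p_n\to p$. If $(Ap)(x)>0$ for some $x$, then Lemma 1 and (ii) give $H_n(x)\to\infty$, which is impossible. Thus $p$ is an equilibrium.

For normal costs, $A(x^*,y)$ is zero if $y$ is optimal and positive otherwise. Inequality (1) at $x^*$ then shows that $p$ is supported on optimal walks. $\square$

**Remark 1.** The theorem concerns the pheromone and the ant. The stored walk itself need not settle down. Indeed, $p_n(x)\ge\rho_n/r_1$, so if all entries of $Q$ are positive, the conditional Borel–Cantelli lemma shows that every walk is stored infinitely often.

## 5 The Loss in the Limit

By Theorem 1, the loss

$$\Lambda=\lim_{n\to\infty}\mathbb EF(x_n)-F^*$$

exists, and it can be estimated by studying equilibria.

**Theorem 2.** *Let all costs lie in $[0,1]$. Then every walk $x$ in the support of an equilibrium satisfies*

$$F(x)-F^*\le\frac{\min\{6(|S|-1),\ 60\log_2N+132\}}N.$$

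*For the algorithm of Section 3 under (i) and (ii), the same bound holds for $\Lambda$.*

**Theorem 3.** *There is an absolute constant $K$ with the following property. For all $m\ge3$ and $N\ge4K^{2m}$, there is an instance with $S=\{1,\dots,m\}$, costs in $\{0,\frac13,\frac23,1\}$ and $F(i)=\frac13+\frac{i}{27N}$, on which every equilibrium satisfies*

$$q(1)+\dots+q(i)\le(2/3)^{m-1-i}\qquad(1\le i<m). \tag{7}$$

*On this instance, the algorithm of Section 3 has loss $\Lambda\ge(m-2)/(81N)$ for every $p_0$ and every schedule satisfying (i) and (ii).*

Together, the theorems show that for $m\ge3$ and $N\ge4K^6$, the worst-case loss over instances with at most $m$ walks and costs in $[0,1]$ is

$$\Theta\!\left(\frac{\min\{m,\log N\}}N\right).$$

By (7), the limiting mean index of the ant's walk in the example is at least $m-3$, although walk $1$ is the best and walk $m$ the worst.

We use three further lemmas. The first serves for the upper bound. Let $b_x$ be the smallest of the numbers $1,2,4,\dots$ that is at least $\sqrt{\operatorname{var}T_x}$, and put

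$$w(x,y)=\frac1{\max(b_x,b_y)},\qquad u_x=\frac{NF(x)}6.$$

**Lemma 2.** *Let all costs lie in $[0,1]$. If $u_y\ge u_x$, then $A(x,y)\ge-4w(x,y)$. If $u_y\ge u_x+1$, then $A(x,y)\ge w(x,y)/2$.*

*Proof.* Let $Z=T_y-T_x$ have mean $\Delta\ge0$ and variance $\sigma^2$, and write $w=w(x,y)$. Then $\sigma\le\sqrt2/w$. If $w<1$, then also $\sigma>1/(2w)$.

By the Berry–Esseen theorem [14], the distribution function of a standardized sum of independent variables $X_\nu$ with total variance $\sigma^2>0$ differs from the standard normal distribution function $\Phi$ by at most $\sigma^{-3}\sum_\nu\mathbb E|X_\nu-\mathbb EX_\nu|^3$. In our case this is at most $1/\sigma$, so

$$A(x,y)\ge1-2\operatorname{Prob}(Z\le0)\ge2\Phi(\Delta/\sigma)-1-2/\sigma. \tag{8}$$

The first assertion follows from (8) if $w<1$, and it is trivial if $w=1$.

Now let $\Delta\ge6$. If $\sigma\le3$, Chebyshev's inequality gives $\operatorname{Prob}(Z\le0)\le1/4$, so $A(x,y)\ge1/2$. If $\sigma>3$, use $2\Phi(t)-1\ge0.47t$ for $0\le t\le2$, with $t=6/\sigma$. Then (8) gives $A(x,y)\ge0.82/\sigma\ge w/2$. $\square$

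*Proof of Theorem 2.* Let $q$ be an equilibrium, and let $u_-$ and $u_+$ be the extreme values of $u$ on its support. Lemma 2 and (1) at $x^*$ give $u_-<u_{x^*}+1$. Lemma 2 and (2) show that consecutive values of $u$ on the support differ by less than $1$. This proves the bound $6(|S|-1)/N$.

For the other bound, we show that each variance scale can bridge only a bounded number of cuts. Since $\operatorname{var}T_x\le N/4$, we have $b_x\le2^J$ with $J=\lfloor\frac12\log_2N\rfloor$. For $0\le j\le J$, define a measure on the real line by

$$\nu_j(I)=q\{x:\ u_x\in I,\ b_x\le2^j\}.$$

With $\lambda_j=2^{-j-1}$ for $j<J$ and $\lambda_J=2^{-J}$,

$$w(x,y)=\sum_{j=0}^J\lambda_j\mathbf 1\{b_x\le2^j\}\mathbf 1\{b_y\le2^j\}. \tag{9}$$

Fix an integer $t\in[u_-,u_+)$. Let $W>0$ be the sum of $q(x)q(y)w(x,y)$ over the pairs with $u_x\le t<u_y$. Let $W'$ be the part of this sum with $u_x>t-1$ and $u_y\le t+1$. By (2) and Lemma 2, $\frac12(W-W')\le4W'$, that is, $W\le9W'$. In view of (9), some $j$ satisfies

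$$0<\nu_j(-\infty,t]\;\nu_j(t,\infty)\le9\,\nu_j(t-1,t]\;\nu_j(t,t+1].$$

For this $j$,

$$\nu_j(-\infty,t]\le9\nu_j(t-1,t],\qquad 0<\nu_j(t,\infty)\le9\nu_j(t,t+1]. \tag{10}$$

Suppose that the same $j$ satisfies (10) at integers $t_1<\dots<t_k$, where $k\ge2$. Put $z_i=\nu_j(t_1,t_i]$. The first part of (10) at $t_i$ gives $z_i-z_{i-1}\ge z_i/9$ for $i\ge2$. The second part at $t_1$ gives $z_2>0$ and $z_k\le9z_2$. Thus $(9/8)^{k-2}\le9$, and so $k\le20$.

Hence $[u_-,u_+)$ contains at most $20(J+1)$ integers, and

$$u_+-u_{x^*}\le20(J+1)+2\le10\log_2N+22.$$

Multiplying by $6/N$ gives the bound. The assertion on $\Lambda$ follows from Theorem 1. $\square$

This proof suggests how to build a bad instance: spend one variance scale on each step away from the optimum. Let $V_i=K^{2i}$, and let the cost of walk $i$ be $(Y_i+1)/3$, where

$$\operatorname{Prob}(Y_i=2)=\frac{V_i}{6N},\qquad\operatorname{Prob}(Y_i=-1)=\frac{V_i}{3N},\qquad\operatorname{Prob}(Y_i=1)=\frac i{9N},$$

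and $Y_i=0$ otherwise. For $K\ge2$ and $N\ge4K^{2m}$, we have $\operatorname{Prob}(Y_i\ne0)\le V_i/N\le1/4$. Also $\mathbb EY_i=i/(9N)$, so $F$ is as stated in Theorem 3.

It is classical that skewness moves the median of a long sum a bounded distance from its mean [9], and expansions of this kind have been used to construct intransitive dice [4]. In our instance, the walk with the larger variance gains an advantage of about $1/6$ in the sum of the $Y$'s. This outweighs one step of size $1/9$, but not two. We need the estimate uniformly in all parameters, and therefore derive it directly.

**Lemma 3.** *There are absolute constants $K\ge432$ and $\gamma>0$ such that, whenever $N\ge4K^{2m}$ and $1\le i<j\le m$,*

$$A(j,i)=\gamma K^{-j}\big(3-2(j-i)\big)\beta_{ij}\qquad\text{with }1\le\beta_{ij}\le2.$$

*Proof.* All constants in this proof are independent of $K,m,N,i,j$. Write $d=j-i$ and $V=V_j$. Let $Z$ be the sum of $N$ copies of $Y_i$ minus the sum of $N$ copies of $Y_j$, all independent. Then $A(j,i)=\mathbb E\operatorname{sign}Z$.

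We have $N\mathbb EY_i^2=N\mathbb EY_i^3=V_i+i/9$. So the first sum has variance $V_i+O(i)$ and third cumulant $V_i+O(i)$, and likewise for the second. The first three cumulants of $Z$ are therefore

$$\mu=-d/9,\qquad v=V\big(1+O(K^{-2})\big),\qquad\kappa=-V\big(1+O(K^{-2})\big). \tag{11}$$

Let $\varphi_i$ be the characteristic function of $Y_i$. Then $|\varphi_i-1|\le1/2$, and its derivatives of orders one to five are $O(V_i/N)$. Hence the same derivatives of $N\log\varphi_i$ are $O(V_i)$. Define real functions $R$ and $\theta$ by

$$R(t)+\mathrm i\,\theta(t)=N\log\varphi_i(t)+N\log\varphi_j(-t).$$

Since $R$ is even and $\theta$ is odd, Taylor's formula gives, on $[0,\pi]$,

$$R(t)=-vt^2/2+O(Vt^4),\qquad\theta(t)=\mu t-\kappa t^3/6+O(Vt^5).$$

Furthermore,

$$|\varphi_j(t)|^2\le1-2\operatorname{Prob}(Y_j=0)\operatorname{Prob}(Y_j=-1)(1-\cos t).$$

So $R(t)\le-cVt^2$ on $[0,\pi]$ with $c=1/(2\pi^2)$, and in particular $v/2\ge cV$.

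For every integer $k$, we have $\operatorname{sign}k=\frac1\pi\int_0^\pi\sin(kt)\cot(t/2)\,dt$. Hence

$$A(j,i)=\frac1\pi\int_0^\pi e^{R(t)}\sin\theta(t)\,\cot(t/2)\,dt.$$

The three factors satisfy

$$\begin{aligned}
e^{R(t)}&=e^{-vt^2/2}+O\big(Vt^4e^{-cVt^2}\big),\\
\sin\theta(t)&=\mu t-\kappa t^3/6+O\big(Vt^5+(dt+Vt^3)^3\big),\\
\cot(t/2)&=(2/t)\big(1+O(t^2)\big).
\end{aligned}$$

The integrand is therefore

$$2e^{-vt^2/2}(\mu-\kappa t^2/6)+O\big(d^3t^2(1+Vt^2)^3e^{-cVt^2}\big).$$

For $t>\pi$, the main term itself obeys the error bound, so we may integrate over $[0,\infty)$. This gives

$$A(j,i)=\sqrt{\frac2{\pi v}}\Big(\mu-\frac\kappa{6v}\Big)+O(d^3V^{-3/2}).$$

Now use (11), together with $d^2/V\le K^{-2}$ and $|3-2d|\ge d/2$, to obtain

$$A(j,i)=\frac{\sqrt{2/\pi}}{18}\,K^{-j}(3-2d)\big(1+O(K^{-2})\big).$$

For a sufficiently large $K\ge432$, the last factor lies in $[2/3,4/3]$. Take $\gamma=\sqrt{2/\pi}/27$. $\square$

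**Lemma 4.** *With $K$ as in Lemma 3, every equilibrium of the instance has $q(m)>0$.*

*Proof.* Put $q(m+1)=0$ and

$$M_i=\sum_{l=1}^i\big(2(i-l)+1\big)q(l)\qquad(0\le i\le m+1).$$

Then $M_0=0$ and $q(i)\le M_i\le q(i)+3M_{i-1}$.

For $1\le i<m$, apply (1) at walk $i+1$. By Lemma 3, the terms belonging to walks $l\ge i+3$ are nonnegative. Dropping them leaves

$$q(i)\le2M_{i-1}+\frac2Kq(i+2).$$

Hence

$$M_i\le5M_{i-1}+\frac2KM_{i+2}. \tag{12}$$

Suppose that $q(m)=0$. Then $M_i\le6M_{i-1}$ holds for $i=m+1$ and $i=m$. If it holds for $i+2$ and $i+1$, where $1\le i<m$, then (12) gives

$$M_i\le5M_{i-1}+\frac{72}KM_i\le5M_{i-1}+\frac16M_i,$$

so it also holds for $i$. By downward induction it holds for all $i\ge1$. Since $M_0=0$, this yields $q=0$, a contradiction. $\square$

*Proof of Theorem 3.* Let $q$ be an equilibrium and $P_i=q(1)+\dots+q(i)$. Fix $2\le i<m$ with $P_{i-1}>0$. By (2),

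$$\sum_{l\le i<j}q(l)q(j)A(j,l)=0.$$

By Lemma 3, only the term $(l,j)=(i,i+1)$ can be positive. By Lemma 4, some term with $j=m$ is negative. Hence $q(i+1)>0$.

Drop the terms with $j>i+1$, which are nonpositive, and divide by $q(i+1)$. This gives $\sum_{l\le i}q(l)A(i+1,l)\ge0$, so $2q(i)\ge P_{i-1}$ by Lemma 3. Therefore $P_{i-1}\le\frac23P_i$. The last inequality is trivial if $P_{i-1}=0$, and (7) follows.

Finally,

$$\sum_iq(i)F(i)-F^*=\frac1{27N}\sum_{i=1}^{m-1}(1-P_i)\ge\frac{m-2}{81N}.$$

Theorem 1 transfers this bound to $\Lambda$. $\square$

**Remark 2.** The lower bound does not depend on the convention for ties. Use the cost $(Y_i+1)/4+U/(8N)$, with $U$ independent and uniform on $[0,1]$. Then ties have probability zero, $A$ is unchanged, and the loss is multiplied by $3/4$.

**Remark 3.** The logarithm is caused by the pheromone dynamics, since the best use of the same tests has worst-case loss $\Theta(1/N)$.

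For the upper bound, test every pair repeatedly and orient it by majority. With probability one, all pairs with $A(x,y)\ne0$ are eventually oriented according to the sign of $A$. In a tournament, a vertex of maximal out-degree reaches every other vertex in at most two steps. By Lemma 2, it is within $12/N$ of the optimum.

For the lower bound, compare the constant cost $1/(4N)$ with a cost that is $0$ with probability $2^{-1/N}$ and $1$ otherwise. The test is a fair coin, while the means differ by at least $1/(4N)$. A method that sees only test results cannot tell the two walks apart.

## 6 Modifications

We first restore the pheromone update of [8]. The evaporation factor is then a constant $\rho\in(0,1)$, and after round $n$ every pheromone value below $c/\log(n+1)$ is raised to this level, where $c>0$.

**Theorem 4.** *Consider this update with one ant, constant attractiveness and fixed sample size $N$. There is an instance with two walks of length one and costs in $\{0,1\}$ on which*

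$$\liminf_{n\to\infty}\mathbb EF(x_n)-F^*\ge\frac{e^{-6/\rho^2}}{136\sqrt N}.$$

*Proof.* Let the costs of $x^*$ and $y$ be Bernoulli variables with means $1/2$ and $1/2+\delta$, where $\delta=1/(8\sqrt N)$. The relative entropy of the second law with respect to the first is at most $4\delta^2$. By Pinsker's inequality, the laws of the two samples have total variation distance at most $\sqrt{2N\delta^2}<1/4$. Thus $Q(y,x^*)\ge1/4$.

Put $t=c/\log(n+1)$ and $k=\lceil1/t\rceil$. For large $n$, we have $kt\le2$, and throughout rounds $n-k,\dots,n$ the lower bounds lie in $[t,2t]$ and all pheromone values are at most $2$. In each of the rounds $n-k+1,\dots,n$, the ant therefore chooses $y$ with conditional probability at least $t/4$. So $y$ is stored in one of these rounds with probability at least

$$1-(1-t/16)^k\ge1-e^{-1/16}\ge1/17.$$

Condition on the first such round. If $y$ has remained stored, then $i\ge1$ rounds later we have $\tau(y)\ge\rho$ and $\tau(x^*)\le2(1-\rho)^i+2t$. The ant chooses $y$ with probability at least $\exp(-\tau(x^*)/\rho)$, and in that case $y$ remains stored. Hence the ant chooses $y$ in all remaining rounds up to $n+1$ with probability at least

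$$\exp(-2/\rho^2-2kt/\rho)\ge e^{-6/\rho^2}.$$

Multiplying by $\delta/17$ proves the theorem. $\square$

Decreasing evaporation without a lower bound can also be too fast. Let $\rho_n=\alpha/(n+n_0)$ with $n_0\ge\alpha>1$. Then the products $\prod_{k\le n}(1-\rho_k)$ are summable. With positive probability, the ant repeats its first walk forever, whichever walk that is. Within this family, the range $0<\alpha\le1$ allowed by (i) is therefore exact.

The tree assumption cannot simply be dropped either. Consider two binary decisions in series, where the pheromone for the second is shared between both outcomes of the first. Take the deterministic costs $0$ for $00$, $1/2$ for $11$, and $1$ otherwise. Start from uniform pheromone and use $\rho_n=1/(n+1)$. If $11$ is stored in the first $n$ rounds, the next ant constructs $00$ with probability $1/(4(n+1)^2)$. These probabilities are summable, so $11$ is kept forever with a positive probability that does not depend on $N$.

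## 7 Conclusion

On trees, slow evaporation removes the need for a growing sample size if the noise is normal and the goal is to concentrate the pheromone on the optimum. For bounded costs with arbitrary distributions, it leaves a worst-case loss of exact order $(\log N)/N$. This lies strictly between the order $1/\sqrt N$ that the original update can incur and the order $1/N$ that no method based on the same test results can improve.

The results describe the limit only. They give no bound on the number of rounds, and the constants have not been optimized. It remains open whether some other combination of evaporation factors and pheromone bounds attains the order $1/N$, and whether Theorem 2 still holds when both walks in a test are evaluated on common scenarios.

## References

1. Andradóttir, S., "A method for discrete stochastic optimization", *Management Science* 41 (1995), pp. 1946–1961.
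2. Brandl, F., Brandt, F., "A natural adaptive process for collective decision-making", *Theoretical Economics* 19 (2024); arXiv:2103.14351.
3. Brandt, J., Hammer, B., Kötzing, T., Sander, J., "Analysis of search heuristics in the multi-armed bandit setting", *GECCO Companion* (2026); arXiv:2604.08109.
4. Buhler, J., Graham, R., Hales, A., "Maximally nontransitive dice", *American Mathematical Monthly* 125 (2018), pp. 387–399.
5. Fishburn, P.C., "Probabilistic social choice based on simple voting comparisons", *Review of Economic Studies* 51 (1984), pp. 683–692.
6. Gölz, P., Haghtalab, N., Yang, K., "Distortion of AI alignment: Does preference optimization optimize for preferences?", arXiv:2505.23749 (2025).
7. Gutjahr, W.J., "ACO algorithms with guaranteed convergence to the optimal solution", *Information Processing Letters* 82 (2002), pp. 145–153.
8. Gutjahr, W.J., "A converging ACO algorithm for stochastic combinatorial optimization", *Proc. SAGA 2003*, LNCS 2827, Springer (2003), pp. 10–25.
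9. Hall, P., "On the limiting behaviour of the mode and median of a sum of independent random variables", *Annals of Probability* 8 (1980), pp. 419–430.
10. Homem-de-Mello, T., "Variable-sample methods for stochastic optimization", *ACM Transactions on Modeling and Computer Simulation* 13 (2003), pp. 108–133.
11. Lamberton, D., Pagès, G., Tarrès, P., "When can the two-armed bandit algorithm be trusted?", *Annals of Applied Probability* 14 (2004), pp. 1424–1454.
12. Laslier, B., Laslier, J.-F., "Reinforcement learning from comparisons: Three alternatives are enough, two are not", *Annals of Applied Probability* 27 (2017); arXiv:1301.5734.
13. Manthey, B., van Rhijn, J., Safari, A., Vredeveld, T., "Convergence and running time of time-dependent ant colony algorithms", arXiv:2501.10810 (2025).
14. Shevtsova, I.G., "An improvement of convergence rate estimates in the Lyapunov theorem", *Doklady Mathematics* 82 (2010), pp. 862–864.
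15. Tucker, A.W., "Dual systems of homogeneous linear relations", in: *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38, Princeton University Press (1956), pp. 3–18.
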